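# GENERIC SECOND-ORDER SUFFICIENCY AND FINITE SWITCHING FOR A PLANAR ELLIPTIC CONTROL PROBLEM WITH POINTWISE CONTROL-STATE CONSTRAINTS AND SMOOTH DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic boundary control problem in a smooth planar domain is studied. The control enters the boundary condition linearly and the objective quadratically. It is subject to $u\ge0$ and $u+\gamma y\ge c$ with $\gamma>0$, and the two active sets are allowed to meet. For a residual set of $C^\infty$ bounds and desired controls, we prove that every stationary point has finitely many switching points, all transversal, unique multipliers, and a nondegenerate second variation. Hence the second-order necessary condition is sufficient, and every local minimizer satisfies a quadratic growth condition. For tracking-type objectives, this set of data is open and dense, and the number of stationary points is finite and locally constant. The second variation contains a point term at each junction of the active sets. An example shows that the sufficient condition without these terms can fail on an open set of data.

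**Keywords:** Optimal control, elliptic equation, mixed control-state constraints, second-order conditions, genericity, switching structure

**AMS subject classification:** 49K20, 49K40, 90C31

## 1. Introduction

This paper is concerned with minimizing

$$F(y,u)=\int_\Omega f(x,y)\,dx+\int_\Gamma\Big(g(x,y)+\tfrac12(u-u_d)^2\Big)ds \tag{1.1}$$

over the solutions of

$$Ay+y=0\ \text{ in }\Omega,\qquad \partial_{n_A}y=b(x,y)+u\ \text{ on }\Gamma \tag{1.2}$$

that satisfy

$$0\le u,\qquad c\le u+\gamma y\qquad\text{on }\Gamma. \tag{1.3}$$

Here $\Omega$ is a smooth planar domain with boundary $\Gamma$, all given functions are smooth, $b_y\le 0$, and $\gamma>0$.

Rösch and Tröltzsch [18] established a sufficient second-order condition (SSC) for the constraints (1.3), in any dimension and for more general nonlinearities. They aimed at a condition close to the necessary one. Later work on stability and on the SQP method assumes in addition that the two active sets are separated [1], [9]. Such hypotheses concern the unknown solution and are hard to check; see [8] for recent quantitative criteria in the control-constrained case. In finite dimensions they are justified by the theorem of Spingarn and Rockafellar [20]: for generic data, every local minimizer has independent active gradients and satisfies strict complementarity and the sufficient second-order condition.

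We ask what is generic for (1.1)–(1.3) when only $c$ and $u_d$ are perturbed, and only in the $C^\infty$ topology. There are two answers.

- Neither (SSC) nor the separation of the active sets is generic (Theorem 2.4).
- Generically, every stationary point has finitely many switching points, all transversal, and its second variation, completed by one term for each junction of the active sets, is nondegenerate. For such data the necessary and the sufficient condition coincide (Theorem 2.3).

The junction term is of a known kind. It is an envelope-like effect in the sense of Kawasaki [10]. Similar terms on level sets were found by Christof and Wachsmuth [3] for bang-bang controls, and by Clason, Nhu, and Rösch [4] and Nhu and Sang [15] for nonsmooth equations; see also [14]. These papers impose structural hypotheses on the relevant level set. Our contribution is to prove that, for the present problem, both the structural hypothesis and the second-order condition hold generically.

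The usual Sard–Smale argument [19] is not available. The multipliers jump where the active constraint changes, so the optimality system is not even Lipschitz near a degenerate junction. Moreover, nothing bounds the number of junctions a priori. For ordinary differential equations, accumulation of switchings can even be stable under smooth perturbations [12].

We proceed in three steps. First, an accumulation of junctions forces $c-\gamma y$ to vanish to infinite order at some point, which is incompatible with the growth of the derivatives of a generic smooth $c$. This step uses the pointwise classes of Calderón and Zygmund [2] and is related to Morgenstern's category argument [13]. Second, the finitely many junctions are treated as unknowns, as is customary in bang-bang control [16], and a dimension count excludes degenerate switchings. The reduction to finitely many Fourier modes follows an idea of Foias and Temam [7]. Third, a Sard argument gives nondegeneracy.

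Section 2 states the results, and Section 3 collects the tools. The switching structure is treated in Section 4 and the second variation in Section 5. Section 6 contains the counterexample and a partial result in higher dimensions.

We write $v^\pm=\max(\pm v,0)$ and $\|\cdot\|_r$ for $L^r$ norms. A prime on a function on $\Gamma$ is the derivative with respect to arc length. Each component of $\Gamma$ is also parametrized by an angle $\omega\in\mathbb R/2\pi\mathbb Z$ proportional to arc length. The assumptions are as follows.

**(A1)** $\Omega\subset\mathbb R^2$ is a bounded domain of class $C^\infty$. The operator $Ay=-\sum D_i(a_{ij}D_jy)$ is uniformly elliptic, with $a_{ij}=a_{ji}\in C^\infty(\bar\Omega)$.

**(A2)** $f\in C^\infty(\bar\Omega\times\mathbb R)$, $g,b\in C^\infty(\Gamma\times\mathbb R)$, and $b_y\le0$.

**(A3)** $\gamma\in C^\infty(\Gamma)$ and $\gamma>0$.

These quantities are fixed. The *data* $\xi=(c,u_d)$ vary in the Fréchet space $\mathcal D=C^\infty(\Gamma)^2$.

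## 2. First- and second-order optimality conditions

Each $u\in L^2(\Gamma)$ has a unique state $y\in H^1(\Omega)\cap C(\bar\Omega)$, which depends smoothly on $u$. A *local minimizer* is an admissible control that is optimal with respect to admissible perturbations small in $L^\infty(\Gamma)$.

A *stationary point* $w=(y,u,p,\mu_1,\mu_2)$ consists of an admissible pair, an adjoint state $p\in H^1(\Omega)\cap C(\bar\Omega)$, and $\mu_1,\mu_2\in L^\infty(\Gamma)$ such that

$$\text{(FON)}\quad\begin{cases}Ap+p=f_y\ \text{ in }\Omega,\qquad \partial_{n_A}p-b_yp=g_y-\gamma\mu_2\ \text{ on }\Gamma,\\ u-u_d+p=\mu_1+\mu_2,\qquad \mu_1,\mu_2\ge0,\\ \mu_1u=0,\qquad\mu_2(u+\gamma y-c)=0.\end{cases}$$

Every local minimizer belongs to a stationary point (Lemma 3.1). On $\Gamma$ we put

$$\psi=c-\gamma y,\qquad q=u_d-p,\qquad m=\mu_1+\mu_2 .$$

Then (FON) yields

$$u=\max(0,\psi,q),\qquad m=u-q=(\psi^+-q)^+,\qquad \mu_2=\begin{cases}m&\text{where }\psi>0,\\0&\text{where }\psi<0.\end{cases} \tag{2.1}$$

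A *switching point* is a point where at least two of the functions $0,\psi,q$ attain this maximum.

**DEFINITION 2.1.** *A stationary point is* regular *if $\psi$ and $q$ have no common zero and, at each switching point, the difference of the two maximal functions has a nonzero derivative.*

These derivatives exist by Lemma 3.1. A regular point has finitely many switching points, since they form a closed discrete set. The rest of $\Gamma$ is divided into

$$A_1=\{\psi<0,\ q<0\},\qquad A_2=\{\psi>q^+\},\qquad I=\{q>\psi^+\}.$$

On $A_i$ only the $i$th constraint is active, and $\mu_i>0$. On $I$ no constraint is active. The sets $A_1$ and $A_2$ meet at the *junction points* $\Sigma=\{\psi=0,\ q<0\}$.

For $h\in L^2(\Gamma)$, let $z_h$ solve $Az+z=0$, $\partial_{n_A}z-b_yz=h$. The *critical subspace* is

$$\mathcal C=\{h\in L^2(\Gamma):\ h=0\text{ on }A_1,\ \ h+\gamma z_h=0\text{ on }A_2\}.$$

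It is the range of the bounded projection

$$E\phi=\chi_I\phi-\chi_{A_2}\gamma z,\qquad\text{where }\ Az+z=0,\quad\partial_{n_A}z+(\gamma\chi_{A_2}-b_y)z=\chi_I\phi. \tag{2.2}$$

The Hessian of the Lagrange functional and the *second variation* are

$$L''[h,k]=\int_\Gamma hk\,ds+\int_\Omega f_{yy}z_hz_k\,dx+\int_\Gamma(g_{yy}+pb_{yy})z_hz_k\,ds,$$

$$Q[h,k]=L''[h,k]+\sum_{x\in\Sigma}\frac{m(x)\gamma(x)^2}{|\psi'(x)|}\,z_h(x)z_k(x). \tag{2.3}$$

**DEFINITION 2.2.** *A* Jacobi field *is an $h\in\mathcal C$ with $Q[h,k]=0$ for all $k\in\mathcal C$. A stationary point is* nondegenerate *if it is regular and has no nonzero Jacobi field.*

Let $\mathcal G_R$ be the set of data for which all stationary points with $\|u\|_\infty\le R$ are nondegenerate, and let $\mathcal G=\bigcap_{R\in\mathbb N}\mathcal G_R$.

**THEOREM 2.3.** *(Generic second-order sufficiency) Assume (A1)–(A3). Each $\mathcal G_R$ is open and dense in $\mathcal D$, so $\mathcal G$ is residual. For $\xi\in\mathcal G$, the following statements hold.*

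*(i) Every bounded subset of $L^\infty(\Gamma)$ contains only finitely many stationary controls, and each of them determines $p,\mu_1,\mu_2$ uniquely.*

*(ii) Under small perturbations of $\xi$, each stationary point has a locally unique continuation, with the same sequence of arcs of $A_1,A_2,I$.*

*(iii) At each stationary point $\bar w$, the following are equivalent:*

- *(a) $\bar u$ is a local minimizer;*
- *(b) $Q[h,h]\ge0$ on $\mathcal C$;*
- *(c) $Q[h,h]\ge\sigma\|h\|_2^2$ on $\mathcal C$ for some $\sigma>0$;*
- *(d) there are $\sigma,\varepsilon>0$ such that $F(y,u)\ge F(\bar y,\bar u)+\sigma\|u-\bar u\|_2^2$ for all admissible pairs with $\|u-\bar u\|_2<\varepsilon$.*

*If, in addition, $f_y$ and $g_y$ are bounded below on $\{y\ge-M\}$ for every $M$, then $\mathcal G$ is open and dense, and the total number of stationary points is finite and locally constant on $\mathcal G$.*

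The additional hypothesis is satisfied by quadratic tracking functionals.

Condition (SSC) of [18] uses the strongly active sets $B_1=\{\mu_1\ge\delta_1\}$ and $B_2=\{\mu_2\ge\delta_2\}\setminus B_1$ for some $\delta_1,\delta_2>0$. It requires $L''$ to be coercive on the bounded $h$ with

$$h=0\text{ on }B_1,\qquad h+\gamma z_h=0\text{ on }B_2. \tag{2.4}$$

**THEOREM 2.4.** *There are a problem satisfying all hypotheses of Theorem 2.3 and a nonempty open set $\mathcal O\subset\mathcal D$ such that, for $\xi\in\mathcal O$, global minimizers exist and violate (SSC) for every choice of multipliers and of $\delta_1,\delta_2$. For $\xi\in\mathcal O\cap\mathcal G$, every global minimizer has junction points.*

## 3. Auxiliary results

We use the following standard facts about

$$Az+z=\phi_\Omega\ \text{ in }\Omega,\qquad\partial_{n_A}z+\beta z=\phi_\Gamma\ \text{ on }\Gamma,\qquad 0\le\beta\le M. \tag{3.1}$$

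The Green function $G\ge0$ for $\beta=0$ satisfies, by [11],

$$G(x,x')\le C(1+|\log|x-x'||),\qquad |D_x^iG(x,x')|\le C_i|x-x'|^{-i}\quad(i\ge1). \tag{3.2}$$

By comparison, $|z|$ is at most the solution for $\beta=0$ with data $|\phi_\Omega|,|\phi_\Gamma|$. Hence

$$\|z\|_{C^\alpha(\bar\Omega)}\le C(\|\phi_\Omega\|_\infty+\|\phi_\Gamma\|_r)\qquad(0<\alpha<1-1/r). \tag{3.3}$$

Moreover, the traces of the solutions with $\|\phi_\Omega\|_\infty+\|\phi_\Gamma\|_1\le1$ lie in a compact subset of $L^2(\Gamma)$. Both statements are uniform in $\beta$. For $\beta=0$ and $0<\alpha<1$ we also have

$$\|z\|_{C^{1+\alpha}(\bar\Omega)}\le C(\|\phi_\Omega\|_\infty+\|\phi_\Gamma\|_{C^\alpha}). \tag{3.4}$$

The Neumann-to-Dirichlet map $K:\phi_\Gamma\mapsto z|_\Gamma$, for $\beta=0$ and $\phi_\Omega=0$, is a classical pseudodifferential operator of order $-1$. In arc length it equals a positive smooth function times convolution with $-\log|t|$, up to an operator of order $-2$. The latter maps $C^s$ to $C^{s+2}$ for noninteger $s>0$; see [21, Chapters 7, 12, 13].

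**LEMMA 3.1.** *(i) Every local minimizer belongs to a stationary point.*

*(ii) Let $\|u\|_\infty+\|\xi\|_{C^2}\le R$ and $\alpha<1$. At a stationary point, the norms of $y$ in $C^{1+\alpha}$, of $p,u$ in $C^\alpha$, and of $\mu_i$ in $L^\infty$ are bounded in terms of $R$ and $\alpha$. On compact subarcs of a fixed open arc without zeros of $\psi$, $q$ is bounded in $C^{1+\alpha}$.*

*(iii) Under the additional hypothesis of Theorem 2.3, $\|u\|_\infty$ is bounded in terms of $\|\xi\|_\infty$ at all stationary points.*

*Proof.* (i) We use the positivity argument for bottleneck problems, cf. [17]. Consider perturbations $h\in L^\infty(\Gamma)$, with the slacks of (1.3) truncated at $1$. Since $h\ge0$ implies $z_h\ge0$, the direction $h=1$ satisfies the linearized Slater condition. Thus there are nonnegative complementary multipliers in $L^\infty(\Gamma)^*$ with

$$\int_\Gamma jh\,ds=\langle\mu_1+\mu_2,h\rangle+\langle\mu_2,\gamma z_h\rangle,$$

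where $j\in L^2(\Gamma)$ is the reduced gradient. It follows that $0\le\mu_i\le j$, so $\mu_i\in L^2(\Gamma)$. Then $p$ is continuous, and (2.1) shows that $u$ and $\mu_i$ are bounded.

(ii) Write $\mu_2=\vartheta(u-u_d+p)$, with $0\le\vartheta\le1$ and $\vartheta=0$ where $\mu_2=0$. The adjoint boundary condition becomes

$$\partial_{n_A}p+(\gamma\vartheta-b_y)p=g_y-\gamma\vartheta(u-u_d). \tag{3.5}$$

Now (3.3), (2.1), and (3.4) give the global bounds. On an arc without zeros of $\psi$, $\mu_2$ equals $0$ or $m$ and is bounded in $C^\alpha$. The local bound follows from (3.2) and (3.4) by a cutoff.

(iii) Since $u\ge0$, comparison gives $y\ge-C$ and $\psi\le C$. Where $\vartheta>0$ we have $u=\psi$. So $f_y$ and the right-hand side of (3.5) are bounded below. Therefore $p\ge-C$, and (2.1) bounds $u$. $\square$

Consequently, if $\xi_\nu\to\xi$ and $\|u_\nu\|_\infty\le R$, a subsequence of the stationary points $w_\nu$ converges to a stationary point for $\xi$. The convergence holds in the Hölder norms of (ii), and weak-* for the multipliers. This is what $w_\nu\to w$ will mean.

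**LEMMA 3.2.** *If $w_\nu\to w$ and $w$ is regular, then $w_\nu$ is regular for large $\nu$, with the same sequence of arcs. Its switching points and the weights in (2.3) converge to those of $w$.*

*Proof.* By uniform convergence, the switching points of $w_\nu$ lie near those of $w$ and involve the same two functions. Near each of them, the difference of these functions converges in $C^1$ by Lemma 3.1(ii). It therefore has exactly one zero there, and this zero is simple. $\square$

Fix $x_0\in\Gamma$, and let $t$ be the signed arc length from $x_0$. For $s=j+\frac12$, $j\in\mathbb N_0$, let $T^s$ consist of the measurable functions $v$ on $\bar\Omega$, or on $\Gamma$, for which

$$\|v\|_{T^s}=\inf_{\deg P\le j}\Big(|P|+\sup_{x\neq x_0}\frac{|v(x)-P(x-x_0)|}{|x-x_0|^s}\Big)<\infty .$$

Here $|P|$ is the sum of the absolute values of the coefficients. We have $C^s\subset T^s$, and products and smooth superpositions map bounded sets of $T^s$ to bounded sets. On $\Gamma$, a function in $T^s$ has an expansion $\sum_{i\le j}v_it^i+O(|t|^s)$, whose coefficients and remainder are controlled by its norm. All constants are uniform in $x_0$.

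**LEMMA 3.3.** *(i) For $\beta=0$, the solution of (3.1) satisfies $\|z\|_{T^{s+1}}\le C_s(\|\phi_\Omega\|_{T^s}+\|\phi_\Gamma\|_{T^s})$.*

*(ii) Let $j\ge1$, and let $\chi$ be a smooth cutoff equal to $1$ near $x_0$. Then $K(\chi\,(t^+)^j)-\kappa\,\chi\,t^{j+1}\log|t|\in T^{j+3/2}$ for some $\kappa\ne0$.*

*Proof.* (i) Polynomial data give smooth solutions, so we may assume that both data are bounded by $r^s$, where $r=|x'-x_0|$. Put $\rho=|x-x_0|$. In the Green representation, subtract from $G(x,x')$ its Taylor polynomial in $x$ of degree $j+1$ at $x_0$. Its coefficients can be integrated against the data, since $r^{s-j-1}=r^{-1/2}$ is integrable on $\Gamma$.

For $r\ge C\rho$, the Taylor remainder is at most $C\rho^{j+2}r^{-j-2}$ and contributes $O(\rho^{s+1})$. For $r<C\rho$, we estimate term by term. A term of order $i\ge1$ contributes $C\rho^i\int_0^{C\rho}r^{s-i}dr=O(\rho^{s+1})$. The same bound holds for $G(x,x')-G(x_0,x')$, which by the gradient estimate is at most $C(1+|\log(|x-x'|/r)|)$ in modulus. The integrals over $\Omega$ obey the same bounds.

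(ii) The function $\chi\,(t^+)^j$ lies in $C^{j-1/2}$, so the part of $K$ of order $-2$ maps it into $C^{j+3/2}$. Its derivative of order $j+1$ is $j!$ times the Dirac measure plus a smooth function. Hence its convolution with $\log|t|$ is $(j+1)^{-1}t^{j+1}\log|t|$ plus a smooth function. $\square$

A function is *flat* at $x_0$ if it is $O(|t|^s)$ for all $s$.

**LEMMA 3.4.** *At a stationary point, let $x_0\in\overline{\{q<0\}}$ be a nonisolated zero of $\psi$. Then $\psi$ is flat at $x_0$, and either (α) $q\le0$ near $x_0$, or (β) $q$ is flat at $x_0$.*

*Proof.* Since the zeros accumulate, $y\in T^s$ implies $\psi=O(|t|^s)$. We start from $y,p\in T^{1/2}$.

If (α) holds, then $u=\psi^+$ near $x_0$. So $y\in T^s$ gives $b(\cdot,y)+u\in T^s$, and hence $y\in T^{s+1}$. By induction, $\psi$ is flat.

Otherwise $q$ takes both signs in every neighbourhood of $x_0$, and $q(x_0)=0$. Suppose that $y,p\in T^{j-1/2}$ and $q=O(|t|^{j-1/2})$, which is true for $j=1$. By (2.1),

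$$u+\mu_2\le2(|\psi|+|q|). \tag{3.6}$$

Lemma 3.3(i) gives $y,p\in T^{j+1/2}$. Thus

$$\psi=O(|t|^{j+1/2}),\qquad q=q_jt^j+O(|t|^{j+1/2}).$$

Assume $q_j\ne0$. Then $j$ is odd, and we orient $\Gamma$ so that $q_j>0$. Now $u=q_j(t^+)^j+O(|t|^{j+1/2})$, and Lemma 3.3 yields

$$\psi=P(t)+\kappa't^{j+1}\log|t|+O(|t|^{j+3/2})$$

with a polynomial $P$ and $\kappa'\ne0$. Such a function has no zeros in a punctured neighbourhood of $x_0$, a contradiction. So $q_j=0$, and the induction continues. $\square$

## 4. Generic switching structure

We call a stationary point *of finite type* if every zero of $\psi$ in $\overline{\{q<0\}}$ is an isolated zero of $\psi$.

**LEMMA 4.1.** *The data that admit a stationary point not of finite type form a meager subset of $\mathcal D$.*

*Proof.* Let $\mathcal F_R$ be the set of data having a stationary point with $\|u\|_\infty\le R$ and a point $x_0$ as in Lemma 3.4, where in case (α) we require $q\le0$ for $|t|\le1/R$. It suffices to show that $\mathcal F_R$ is nowhere dense.

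Fix $j\ge3$ and $M$, and let $\xi\in\mathcal F_R$ satisfy $\|\xi\|_{C^{j-1/2}}\le M$. The constants below depend only on $j,M,R$. The $T^{1/2}$ norms of $y$ and $p$ are bounded. Suppose that $\|y\|_{T^s}\le C$ and, in case (β), also $\|p\|_{T^s}\le C$. Since $\psi$ is flat, its expansion consists of the remainder alone, so

$$|\psi(x)|\le C(1+\|\xi\|_{C^s})|x-x_0|^s .$$

In case (α), this bound carries over to $u$. In case (β), it also holds for $q$, and then for $u$ and $\mu_2$ by (3.6). Lemma 3.3(i) gives

$$\|y\|_{T^{s+1}}\le C(1+\|\xi\|_{C^s}),$$

and the same for $p$ in case (β). Induction up to $s=j-\frac12$ yields $\|y\|_{T^{j+1/2}}\le C$. One more step yields $\|y\|_{T^{j+3/2}}\le C(1+\|\xi\|_{C^{j+1/2}})$. The functions $c$ and $\gamma y$ have the same expansion at $x_0$. Therefore

$$|c^{(j)}(x_0)|\le C,\qquad|c^{(j+1)}(x_0)|\le C\big(1+\|\xi\|_{C^{j+1/2}}\big). \tag{4.1}$$

Now take any $\xi=(c,u_d)\in\mathcal D$ and put

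$$\xi_n=(c+n^{1/2-j}\sin n\omega,\ u_d).$$

Data $\tilde\xi$ within $C^{j+1}$-distance $1$ of $\xi_n$ are bounded in $C^{j-1/2}$ independently of $n$, and satisfy $\|\tilde\xi\|_{C^{j+1/2}}\le Cn$. If $\tilde\xi\in\mathcal F_R$, then (4.1) gives $|\tilde c^{(j)}|+n^{-1}|\tilde c^{(j+1)}|\le C$ at some point. Since $|\sin|+|\cos|\ge1$, this expression is everywhere at least $C^{-1}\sqrt n-C$. So for large $n$ a neighbourhood of $\xi_n$ misses $\mathcal F_R$. As $\xi_n\to\xi$ in $C^{j-1}$ and $j$ is arbitrary, $\mathcal F_R$ is nowhere dense. $\square$

Let $X_n$ be the space of functions that are trigonometric polynomials in $\omega$ of degree at most $n$ on each component of $\Gamma$. Let $P_n$ be the $L^2$-orthogonal projection onto $X_n$. The classical estimates of Jackson, Lebesgue, and Bernstein imply

$$\begin{gathered}\|v-P_nv\|_{C^{1/2}}\le Cn^{-1/4}\|v\|_{C^{7/8}},\qquad\|(P_nv)'\|_\infty\le Cn^{1/4}\|v\|_{C^{7/8}},\\ \|v'\|_\infty\le Cn^{1/2}\|v\|_{C^{1/2}}\quad\text{for }v\in X_n.\end{gathered} \tag{4.2}$$

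**LEMMA 4.2.** *The data that admit a nonregular stationary point of finite type form a meager subset of $\mathcal D$.*

*Proof.* **(i) Countably many classes.** At a point of finite type, only finitely many components of $\{\psi>0\}$ meet $\{q<0\}$. Otherwise their endpoints would accumulate in $\overline{\{q<0\}}$. Let $\theta$ be the characteristic function of their union. By (2.1),

$$\mu_2=(\psi-q^+)^++q^-\theta\ \text{ a.e.},\qquad\psi(\tau_1)=\dots=\psi(\tau_l)=0, \tag{4.3}$$

where the distinct points $\tau_i$ include all jumps of $\theta$. Further zeros of $\psi$ may be added to this list. If the stationary point is not regular, then after renumbering one of the following cases occurs.

1. $q(\tau_1)=0$.
2. For $\phi=q$ or $\phi=q-\psi$, a further point $\tau_0$, and some $R$, we have $|\phi(x)|\le R|x-\tau_0|^{3/2}$ on $\Gamma$.
3. $\psi'(\tau_1)=0$, and $q\le0$ on an open arc $J$ containing $\tau_1$.

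In case 2 we used the local $C^{3/2}$ regularity from Lemma 3.1(ii).

Enclose the points $\tau_i$ in disjoint closed arcs $J_i$, with $J_1\subset J$ in case 3. All arcs are taken with rational endpoints. A *class* is specified by these arcs, the values of $\theta$ between the points, the case (including the choice of $\phi$), and an integer $R$. Its members are the stationary points with $\|u\|_\infty\le R$, together with labels $\tau_i\in J_i$, that satisfy (4.3) and the conditions of the case.

There are countably many classes. The defining conditions pass to limits, so by Lemma 3.1 the set $\mathcal B$ of data occurring in one class is closed. Fix $\xi\in\mathcal D$. We shall show that, for large $n$,

$$\{e\in X_n^2:\ \|e\|_{C^2}\le1,\ \xi+e\in\mathcal B\} \tag{4.4}$$

is a null set. Then $\mathcal B$ has no interior points, and the lemma follows.

**(ii) Comparison of two members.** Choose $\alpha<1$ with

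$$l/\alpha+2/3<l+1. \tag{4.5}$$

Take two members $w,\tilde w$ with parameters $e,\tilde e$ in (4.4) and nearby labels. Denote differences by $\delta$, and put

$$v=(\psi,q),\qquad\|v\|_*=\|\psi\|_{C^{1/2}}+\|q\|_\infty,\qquad\varrho=\sum_{i=1}^l|\delta\tau_i|^\alpha+|\delta\tau_0|^{3/2}.$$

The last term is present only in case 2. Constants $C$ are independent of $n$, while $C_n$ may depend on $n$.

By (2.1) and (4.3), $|\delta u|\le\|\delta v\|_*$ and $|\delta\mu_2|\le C\|\delta v\|_*+C|\delta\theta|$. Also $\|\delta\theta\|_{1/\alpha}\le C\varrho$. Apply (3.3) to the differences of the state and adjoint equations, treating the part of $\delta p$ caused by $\delta\theta$ separately. We obtain

$$\delta v=\delta e-r_1-r_2,\qquad\|r_1\|_{C^{7/8}}\le C\|\delta v\|_*,\qquad\|r_2\|_*\le C\varrho, \tag{4.6}$$

where the first components of $r_1$ and $r_2$ are $\gamma\,\delta y$ and $0$. Put $V=P_n\delta v$. Since $P_n\delta e=\delta e$, (4.2) and absorption give, for large $n$,

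$$\|\delta v-V\|_*\le Cn^{-1/4}\|V\|_*+C_n\varrho. \tag{4.7}$$

**(iii) The $l+1$ equations.** Using the labels of $w$, define linear functionals by $\ell_i(v)=\psi(\tau_i)$ for $1\le i\le l$, and by

$$\ell_0(v)=q(\tau_1),\qquad \ell_0(v)=\phi(\tau_0),\qquad \ell_0(v)=n^{-1/2}\psi'(\tau_1)$$

in cases 1, 2, 3, respectively. They vanish at $w$, and their analogues with the labels $\tilde\tau_i$ vanish at $\tilde w$. Lemma 3.1(ii) and the bound in case 2 give $|\ell_i(\delta v)|\le C\varrho$. We claim that

$$|\ell_i(V)|\le Cn^{-1/4}\|V\|_*+C_n\varrho,\qquad i=0,\dots,l. \tag{4.8}$$

For point evaluations this follows from (4.7). For $\ell_0$ in case 3, note that the first component of $V-\delta v$ is $\gamma\,\delta y-P_n(\gamma\,\delta y)$. By (4.2), it suffices to prove

$$|(\delta y)'(\tau_1)|\le C(\|\delta v\|_*+\varrho). \tag{4.9}$$

On $\Gamma$ we have $\delta y=K(\delta b+\delta u)$, where $\delta b=b(\cdot,\tilde y)-b(\cdot,y)$. Since $\|\delta b\|_{C^{1/2}}\le C\|\delta v\|_*$, the first summand is controlled by (3.4).

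Let $\eta>|\delta\tau_1|$ be small, and measure $t$ from $\tau_1$. Take a cutoff $\chi$ with $\chi=1$ for $|t|\le\eta$, $\chi=0$ for $|t|\ge2\eta$, and $|\chi'|\le C/\eta$. For $|t|\le2\eta$, both $\psi$ and $\tilde\psi$ are $O(\eta^{1+\alpha})$, and their derivatives are $O(\eta^\alpha)$. On $J$ we have $u=\psi^+$ and $\tilde u=\tilde\psi^+$. Hence $\chi\,\delta u$ has Lipschitz norm $O(\eta^\alpha)$, and $\|K(\chi\,\delta u)\|_{C^1}\le C\eta^\alpha$. Moreover, on $J$,

$$|\delta u|\le|\delta\psi|\le C\eta^{1+\alpha}+\|\delta v\|_*|t|^{1/2}.$$

By (3.2), the derivative of $K((1-\chi)\delta u)$ at $\tau_1$ is therefore bounded by $C(\eta^{1+\alpha}|\log\eta|+\|\delta v\|_*)$. Letting $\eta\downarrow|\delta\tau_1|$ proves (4.9).

**(iv) Independence of the equations.** Fix trigonometric polynomials $\varphi_i$ that are close to $1$ on $J_i$ and close to $0$ on the other arcs. Let $W\subset X_n^2$ be spanned by $(\varphi_i,0)$, $1\le i\le l$, and by

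$$(0,\varphi_1),\qquad(0,\varphi_0),\qquad\big(n^{-1/2}\sin n(\omega-\omega_*),0\big)$$

in cases 1, 2, 3, respectively. In case 3 we restrict $\tau_1$ by $|\omega(\tau_1)-\omega_*|\le1/n$. For fixed $n$, finitely many $\omega_*$ cover all possibilities.

These $l+1$ vectors are bounded in $\|\cdot\|_*$ uniformly in $n$. For large $n$, the matrix of $\ell=(\ell_0,\dots,\ell_l)$ on them is uniformly diagonally dominant. Thus $\|v\|_*\le C|\ell(v)|$ on $W$, while $|\ell(v)|\le C\|v\|_*$ on $X_n^2$ by (4.2). It follows that

$$\|V\|_*\le C\operatorname{dist}(V,W)+C|\ell(V)|.$$

Fix $n$ so large that the first term in (4.8) can be absorbed. With (4.6) and (4.7), we arrive at

$$\|\delta e\|_*\le C_n\big(\operatorname{dist}(P_n\delta v,W)+\varrho\big). \tag{4.10}$$

**(v) Counting.** Let $D=\dim X_n^2$. The cosets $P_nv+W$ form a bounded subset of a space of dimension $D-l-1$. Divide this subset into $O(\varepsilon^{-(D-l-1)})$ cells of diameter $\varepsilon$. Divide the labels into $O(\varepsilon^{-l/\alpha-2/3})$ cells on which $\varrho\le\varepsilon$. By (4.10), each pair of cells corresponds to a set of parameters of diameter $O(\varepsilon)$. So the measure of (4.4) is $O(\varepsilon^{\,l+1-l/\alpha-2/3})$, which tends to zero by (4.5). $\square$

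Baire's theorem and Lemmas 3.2, 4.1, and 4.2 give the following result.

**COROLLARY 4.3.** *For each $R$, the data for which all stationary points with $\|u\|_\infty\le R$ are regular form an open and dense subset of $\mathcal D$.*

## 5. Second-order sufficient optimality condition

In the next three lemmas, $\bar w$ is a regular stationary point for the data $\bar\xi$. The objects $A_1,A_2,I,\Sigma,\mathcal C,Q$, and $z_h$ refer to $\bar w$. From now on, $\theta=\chi_{\{\psi>0\}}$.

**LEMMA 5.1.** *At $\bar w$, the implications (a)⇒(b) and (c)⇒(d) of Theorem 2.3 hold.*

*Proof.* Let $u=\bar u+\lambda h_\lambda$ be admissible, where $\lambda\downarrow0$ along a sequence and $h_\lambda\rightharpoonup h$ in $L^2(\Gamma)$. By (3.3), $(y-\bar y)/\lambda\to z_h$ uniformly. Taylor expansion and (FON) give

$$F(y,u)-F(\bar y,\bar u)=\frac{\lambda^2}2\big(L''[h,h]+\|h_\lambda\|_2^2-\|h\|_2^2+o(1)\big)+\int_\Gamma\bar m(u-\bar\theta\psi)\,ds.$$

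Split $u-\bar\theta\psi=(u-\psi^+)+(\psi^+-\bar\theta\psi)$. On the support of $\bar m$, the second part vanishes except within distance $O(\lambda)$ of $\Sigma$. Rescaling arc length by $\lambda$ at each junction, we find by dominated convergence that

$$\frac2{\lambda^2}\int_\Gamma\bar m(\psi^+-\bar\theta\psi)\,ds\to\sum_\Sigma\frac{\bar m\gamma^2z_h^2}{|\bar\psi'|}.$$

Hence

$$\frac{F(y,u)-F(\bar y,\bar u)}{\lambda^2/2}=Q[h,h]+\|h_\lambda\|_2^2-\|h\|_2^2+\frac2{\lambda^2}\int_\Gamma\bar m(u-\psi^+)\,ds+o(1). \tag{5.1}$$

Suppose that (c) holds and (d) fails. Then there is such a sequence with $\|h_\lambda\|_2=1$ for which the left-hand side has a nonpositive upper limit. The integrand in (5.1) is nonnegative, and its integral must be $O(\lambda^2)$. On compact subsets of $A_1$ and $A_2$, the quotient $(u-\psi^+)/\lambda$ converges weakly to $h$ and $h+\gamma z_h$, respectively. Thus $h\in\mathcal C$ and $Q[h,h]+1-\|h\|_2^2\le0$. This contradicts (c).

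Suppose that (a) holds, and let $\phi\in L^\infty(\Gamma)$. Solve (1.2) with the feedback law

$$u=\max(0,\ c-\gamma y,\ \bar q+\lambda\phi).$$

This equation is monotone in $y$. Its solution is admissible, and $\|y-\bar y\|_\infty+\|u-\bar u\|_\infty\le C\lambda$. By dominated convergence and uniqueness in (2.2), $h_\lambda\to E\phi$ in $L^2(\Gamma)$. Where $\bar m>0$, we have $u-\psi^+\le(C\lambda-\bar m)^+$. So the integral in (5.1) is at most $C\lambda^2|\{0<\bar m<C\lambda\}|=o(\lambda^2)$. We conclude that $Q[E\phi,E\phi]\ge0$, and (b) follows by density. $\square$

Next we reduce (FON) near $\bar w$ to one equation. Let $\mathcal U$ be a small closed neighbourhood of $(\bar c,\bar q)$ in $C^2(\Gamma)\times C^{1/2}(\Gamma)$. For $(c,q)\in\mathcal U$, solve (1.2) with $u=\max(0,c-\gamma y,q)$, and put $m=u-q$ and $\mu_2=m\theta$. Denote the trace of the resulting adjoint state by $\mathcal P_c(q)$.

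By (3.3) and (3.4), $\psi$ is close to $\bar\psi$ in $C^1$. The support of $m$ lies in a small neighbourhood of $\Gamma\setminus I$. In that neighbourhood, $\psi$ has one simple zero near each point of $\Sigma$ and no others. Consequently, the stationary points with $(c,q)\in\mathcal U$ are exactly the solutions of

$$q+\mathcal P_c(q)=u_d. \tag{5.2}$$

**LEMMA 5.2.** *(i) There is a compact set $\mathcal K\subset L^2(\Gamma)$ such that any two elements of $\mathcal U$ satisfy, with $\lambda=\|\delta q\|_2+\|\delta c\|_\infty$,*

$$\|\delta y\|_\infty+\|\delta u\|_2\le C\lambda,\qquad\delta p|_\Gamma\in\lambda\mathcal K.$$

*(ii) Consider a sequence of pairs of distinct elements of $\mathcal U$ with $\delta c=0$, both tending to $(\bar c,\bar q)$. Along a subsequence, $\delta u/\lambda\rightharpoonup h\in\mathcal C$, $\delta y/\lambda\to z_h$ uniformly, and*

$$\frac1\lambda\int_\Gamma k\,(\delta q+\delta p)\,ds\to Q[h,k]\qquad\text{for all }k\in\mathcal C. \tag{5.3}$$

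*Proof.* (i) We have $\delta u=\vartheta_1(\delta c-\gamma\,\delta y)+\vartheta_2\,\delta q$ with $0\le\vartheta_i\le1$, so (3.3) bounds $\delta y$ and $\delta u$. Further,

$$\delta\mu_2=\theta\,\delta m+\tilde m\,\delta\theta. \tag{5.4}$$

The junctions move by $O(\|\delta\psi\|_\infty)$, so $\|\delta\mu_2\|_1\le C\lambda$. The compactness statement after (3.3) now applies to $\delta p$.

(ii) The convergence of $\delta u/\lambda$ and $\delta y/\lambda$ follows from (i) and (3.3). Eventually $\delta u=0$ on any compact subset of $A_1$, and $\delta u=-\gamma\,\delta y$ on any compact subset of $A_2$. Hence $h\in\mathcal C$.

Test the difference of the adjoint equations with $z_k$, and use (5.4) and $\delta q=\delta u-\delta m$. This gives

$$\int_\Gamma k(\delta q+\delta p)\,ds=\lambda L''[h,k]-\int_\Gamma\gamma\tilde m\,\delta\theta\,z_k\,ds-\int_\Gamma\delta m\,(k+\theta\gamma z_k)\,ds+o(\lambda).$$

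The last integrand eventually vanishes on any compact subset of $A_1\cup A_2\cup I$. Since $\|\delta m\|_2\le C\lambda$, its integral is $o(\lambda)$. By the mean value theorem, the junction near $x\in\Sigma$ moves by $\lambda\gamma(x)z_h(x)/\bar\psi'(x)+o(\lambda)$. Therefore

$$-\frac1\lambda\int_\Gamma\gamma\tilde m\,\delta\theta\,z_k\,ds\to\sum_\Sigma\frac{\bar m\gamma^2z_hz_k}{|\bar\psi'|},$$

which proves (5.3). $\square$

**LEMMA 5.3.** *Let $\bar w$ be nondegenerate.*

*(i) For every sufficiently small ball about $\bar q$ in $C^{1/2}(\Gamma)$ and all data close enough to $\bar\xi$, equation (5.2) has exactly one solution in that ball.*

*(ii) If $w_\nu\to\bar w$, then $w_\nu$ is nondegenerate for large $\nu$.*

*Proof.* (i) We first show that $q\mapsto q+\mathcal P_c(q)$ is injective if $\mathcal U$ is small. Otherwise there are pairs as in Lemma 5.2(ii) with $\delta q=-\delta p$. By (5.3), $h$ is a Jacobi field. Hence $h=0$ and $\|\delta y\|_\infty=o(\lambda)$.

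Now $\delta m=\vartheta\,(\delta(\psi^+)+\delta p)$ with $0\le\vartheta\le1$. By (5.4), $\delta p$ solves (3.1) with $\beta=\gamma\theta\vartheta-b_y$ and with data of size $o(\lambda)$ in $L^\infty(\Omega)\times L^1(\Gamma)$. Thus $\lambda=\|\delta p\|_2=o(\lambda)$, which is impossible.

The map $(c,q)\mapsto\mathcal P_c(q)$ is bounded into $C^{3/4}$ and Lipschitz into $L^2$. By interpolation, it is compact and uniformly continuous into $C^{1/2}$. An injective compact perturbation of the identity on a ball has odd Leray–Schauder degree at the image of the centre. This is the consequence of Borsuk's theorem used to prove invariance of domain [5]. The degree is unchanged by small perturbations of $c$ and $u_d$, so a solution exists.

(ii) By Lemma 3.2, $w_\nu$ is regular. Suppose that it has Jacobi fields $h_\nu$ of norm one. Along a subsequence, $h_\nu\rightharpoonup h\in\mathcal C$, and the linearized states $z_\nu$ converge uniformly to $z_h$. From $Q_\nu[h_\nu,h_\nu]=0$ we get $1\le C\|z_\nu\|_\infty^2$, so $h\ne0$. The projections (2.2) converge strongly. Hence $0=Q_\nu[h_\nu,E_\nu k]\to Q[h,k]$ for all $k\in\mathcal C$, a contradiction. $\square$

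*Proof of Theorem 2.3.* The set $\mathcal G_R$ is open by Lemmas 3.1 and 5.3(ii).

To prove density, let $\xi=(c,u_d)$ belong to the set of Corollary 4.3. Its stationary points with $\|u\|_\infty\le R$ form a compact set, which we cover by the interiors of finitely many neighbourhoods $\mathcal U$. Choose $n$ so large that, in each of them,

$$\|v-P_nv\|_2\le\tfrac12\ \text{ for all }v\in\mathcal K,\qquad P_nk\ne0\ \text{ for all nonzero Jacobi fields }k. \tag{5.5}$$

The second requirement can be met for the following reason. Jacobi fields satisfy $\|k\|_2\le C\|z_k\|_\infty\le C'\|Kk\|_\infty$ uniformly in $\mathcal U$. Since $K:L^2(\Gamma)\to C(\Gamma)$ is compact, $K-KP_n$ tends to zero in norm.

Let $e$ range over a small closed ball of $X_n$. All stationary points for $(c,u_d+e)$ with $\|u\|_\infty\le R$ are then regular and lie in our neighbourhoods. For two of them in the same $\mathcal U$, we have $\delta q+\delta p=\delta e\in X_n$. Lemma 5.2(i) and (5.5) give

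$$\|\delta q\|_2\le2\|P_n\delta q\|_2,\qquad\|\delta e\|_2\le C\|P_n\delta q\|_2.$$

Let $Z\subset X_n$ be the compact set of the values $P_nq$ at those of these points in $\mathcal U$ that are degenerate. At such points $e=\Lambda(P_nq)$ with a Lipschitz map $\Lambda:Z\to X_n$, which we extend to a Lipschitz map on $X_n$.

Let $\zeta\in Z$ be a point of density at which $\Lambda$ is differentiable, and let $k\ne0$ be a Jacobi field of the associated stationary point. Apply Lemma 5.2(ii) at that point. Since $Q[h,k]=0$ for all $h\in\mathcal C$, we obtain

$$\int_\Gamma k\,\big(\Lambda(\tilde\zeta)-\Lambda(\zeta)\big)\,ds=o(\|\tilde\zeta-\zeta\|_2)\qquad(\tilde\zeta\to\zeta,\ \tilde\zeta\in Z).$$

So the range of $D\Lambda(\zeta)$ is orthogonal to $P_nk\ne0$. Hence $\det D\Lambda=0$ almost everywhere on $Z$, and $\Lambda(Z)$ is a null set by the area formula [6]. Almost every small $e\in X_n$ therefore gives $(c,u_d+e)\in\mathcal G_R$. This proves density.

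Let $\xi\in\mathcal G$. Finiteness in (i) follows from compactness and Lemma 5.3(i). At a regular point, (3.5) holds with $\vartheta=\theta$, so $u$ determines $p$ and the multipliers. Statement (ii) follows from Lemmas 5.3(i) and 3.2.

In (iii), (d)⇒(a) is clear, and by Lemma 5.1 only (b)⇒(c) remains. Under (b), any $h\in\mathcal C$ with $Q[h,h]=0$ is a Jacobi field by the Cauchy–Schwarz inequality, and so vanishes. Since $Q[h,h]-\|h\|_2^2$ is weakly sequentially continuous, positivity implies coercivity.

Under the additional hypothesis, Lemma 3.1(iii) shows that $\mathcal G$ locally coincides with some $\mathcal G_R$. The last assertion then follows from compactness and Lemma 5.3(i). $\square$

## 6. A counterexample and generalizations

*Proof of Theorem 2.4.* Let $\Omega$ be an annulus with boundary circles $\Gamma_0,\Gamma_1$, and let $A=-\Delta$, $f=b=0$, $\gamma=1$. On $\Gamma$, put

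$$\bar u=\chi_{\Gamma_0},\qquad\bar y=K\bar u,\qquad\bar c=\chi_{\Gamma_1}\bar y,\qquad\bar u_d=\chi_{\Gamma_0}-2\chi_{\Gamma_1},$$

$$g(x,y)=\chi_{\Gamma_1}(x)\,y-\kappa\,(y-\bar y(x))^2+\kappa_1(y-\bar y(x))^4 .$$

Let $K_1$ be the analogue of $K$ for $\beta=1$. Set $M_1=\|1+K1\|_2$ and $M_2=\frac12\|K_1\chi_{\Gamma_0}\|_2$, and fix $\kappa>M_1^2/M_2^2$.

For an admissible control $\bar u+h$ and $z=Kh$, both $h$ and $h+z$ are nonnegative on $\Gamma_1$. With $\ell(h)=\|h\|_{L^1(\Gamma_1)}+\|h+z\|_{L^1(\Gamma_1)}$, we get

$$F(y,u)-F(\bar y,\bar u)=\tfrac12\|h\|_2^2+\ell(h)+\int_\Gamma(\kappa_1z^4-\kappa z^2)\,ds.$$

If $\ell(h)=0$, then $z_h$ has zero Cauchy data on $\Gamma_1$ and vanishes identically. Since $K$ is compact, a weak compactness argument gives a constant $C_0$ with

$$\kappa\|Kh\|_2^2\le\tfrac14\|h\|_2^2+C_0\,\ell(h)^2\qquad\text{for all }h\in L^2(\Gamma).$$

Choose $\kappa_1\ge C_0\kappa^2|\Gamma|/4$, so that the integral above is at least $-1/C_0$. Distinguishing the cases $\ell(h)\le1/C_0$ and $\ell(h)>1/C_0$, we find

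$$F(y,u)-F(\bar y,\bar u)\ge\tfrac14\|u-\bar u\|_2^2\quad\text{for all admissible pairs.} \tag{6.1}$$

Let $\xi_\nu\to\bar\xi$ and $\varepsilon_\nu=\|c_\nu-\bar c\|_\infty$. Global minimizers $u_\nu$ exist by the direct method. The control $\bar u+\varepsilon_\nu$ is admissible for $\xi_\nu$, and $u_\nu+\varepsilon_\nu$ is admissible for $\bar\xi$. Thus (6.1) yields $u_\nu\to\bar u$ in $L^2(\Gamma)$. In particular, $g_{yy}(\cdot,y_\nu)\to-2\kappa$ uniformly. At active points of $\Gamma_0$ we have $u_\nu\le\varepsilon_\nu$. So the inactive part $I_\nu$ of $\Gamma_0$ satisfies $|\Gamma_0\setminus I_\nu|\to0$.

Let $B_1,B_2$ be any disjoint measurable subsets of the active set. Define

$$-\Delta z+z=0,\qquad\partial_nz+\chi_{B_2}z=\chi_{I_\nu},\qquad h=\chi_{I_\nu}-\chi_{B_2}z.$$

Then $h$ is bounded and satisfies (2.4). Comparison gives $K_1\chi_{I_\nu}\le z\le K1$ on $\Gamma$. For large $\nu$, independently of $B_1$ and $B_2$,

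$$L''[h,h]\le M_1^2-\kappa M_2^2<0.$$

Hence (SSC) fails at all global minimizers for data in a neighbourhood $\mathcal O$ of $\bar\xi$. If one of these minimizers were regular without junction points, then $Q=L''$, and the choice $B_i=A_i$ would contradict Lemma 5.1. $\square$

Part of Lemma 4.1 is independent of the dimension. It shows that the nonuniqueness of multipliers noted in [18] is exceptional.

**COROLLARY 6.1.** *Assume (A1)–(A3) with $\Omega\subset\mathbb R^N$, $N\ge3$, and consider controls in $L^\infty(\Gamma)$. For a residual set of data, every stationary point satisfies $|\{\psi=0,\ m>0\}|=0$, and its control determines $p,\mu_1,\mu_2$ uniquely.*

*Proof.* The Green function now satisfies $|D_x^iG|\le C_i|x-x'|^{2-N-i}$ for all $i\geq0$. Lemma 3.1(ii) and Lemma 3.3(i) hold with the same proofs.

Suppose that $\{\psi=0,\ m>0\}=\{\psi=0,\ q<0\}$ has a point of density $x_0$. Any polynomial expansion of $\psi$ at $x_0$ must vanish, since otherwise $\psi$ would have no zeros in a small cone with vertex $x_0$. As in case (α) of Lemma 3.4, $\psi$ is flat. We obtain (4.1) for the derivatives with respect to the first coordinate $x_1$ of a chart.

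Cover $\Gamma$ by finitely many compact parts of charts. For each of them, the proof of Lemma 4.1 applies with $\sin n\omega$ replaced by $\sin nx_1$ times a cutoff. So the data admitting such a point $x_0$ form a meager set. For all other data, (3.5) holds with $\vartheta=\chi_{\{\psi>0\}}$, which determines $p$ and the multipliers. $\square$

We have not proved Theorem 2.3 for $N\ge3$. There the junction set is no longer described by finitely many parameters, and the count in Lemma 4.2 does not apply.
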